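# Attainable Limits of Oja's Flow: A Converse to the Determinant Condition below a Sharp Overlap Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—With $k$ neurons, $n$ inputs and a positive definite autocorrelation matrix, Oja's flow carries every full-rank weight matrix $X_0$ to an orthonormal limit $\bar X$. Yan, Helmke, and Moore proved that the overlap $\bar X^TX_0$ has positive determinant. This paper determines how far that condition can be strengthened. If $n\ge 6k$ and $X_0$ need not be normalized, every matrix of positive determinant occurs as an overlap. For orthonormal weights there is an explicit threshold $c_*\approx0.00993$. Given $\rho<c_*$ and $n\ge K(\rho)k$, two orthonormal frames whose overlap has spectral norm at most $\rho$ are the initial value and the limit of some Oja flow if and only if the determinant is positive. No larger threshold works for all $k$: two orthonormal neurons can have overlap $-cI_2$, $c>0$, in some dimension exactly when $c<c_*$. The constant comes from an isoperimetric problem in the hyperbolic plane.

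## I. INTRODUCTION

A linear network trained by a Hebbian rule learns a subspace of its input space, and it also learns a basis of that subspace. The subspace decides which information is retained, and the basis decides what each neuron reports. For Oja's subspace rule [8], both are governed by the averaged equation
$$\dot X=(I_n-XX^T)CX,\qquad X(0)=X_0. \tag{1}$$
Here $C$ is the $n\times n$ autocorrelation matrix of the input, and the $k$ columns of $X$ are the weight vectors of the neurons.

Yan, Helmke, and Moore [11] gave the global analysis of (1). For positive definite $C$ and full-rank $X_0$, they proved convergence to a matrix $\bar X$ with orthonormal columns, and they found when $\bar X$ spans the dominant eigenspace. They then sought to predict $\bar X$ itself from the initial data, and proved that
$$\det(\bar X^TX_0)>0. \tag{2}$$
For one neuron, (2) fixes the sign of the limiting eigenvector. For $k$ neurons it leaves a rotation in $SO(k)$ undetermined.

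Later work has sharpened the description of the subspace. Chen, Hua, and Yan [5] obtained convergence rates and treated rank-deficient data. Tsuzuki and Ohki [10] extended global convergence to nonsymmetric $C$. They work with the projector $XX^T$ because the rotation of the basis is difficult to characterize [10, Remark 11]. The basis has been identified for flows that break the symmetry between neurons, such as the one in [6]. For (1) itself, we know of no earlier result deciding which of the bases allowed by (2) can occur.

Our purpose is to prove a converse of (2). Without normalization of $X_0$, and with $n\ge6k$, condition (2) is the only restriction on $\bar X^TX_0$. For orthonormal $X_0$ and $n/k$ large enough, it is the only restriction on the pair $(X_0,\bar X)$ as long as $\|\bar X^TX_0\|$ stays below $c_*\approx0.00993$. This constant is the best one valid for all $k$. Small overlap is the typical situation for random initial weights when $n$ is large compared with $k$. In that situation, the results of [11] already contain everything that can be deduced about $\bar X$ from $X_0$ and the dominant eigenspace.

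Two known ideas enter the proofs. The first is that products of positive definite matrices can produce rotations. Ballantine [3] showed that five factors yield every matrix of positive determinant. Abdelgalil and Georgiou [1], [2] interpreted this as holonomy and constructed factors one plane at a time. The second idea is that the rotation in a plane is measured by a hyperbolic area, which turns optimal rotation into an isoperimetric problem [4], [7]. In those works the symmetric generator is a control that varies with time, whereas $C$ in (1) is constant. We show that one constant matrix can execute any product of positive definite contractions, followed by one triangular contraction. We also show that, for two neurons and up to closure, it can do nothing more.

Section II introduces the coordinates used throughout and shows that some bound on the overlap is needed. Section III constructs flows with prescribed overlap, and Section IV computes $c_*$. The converse of (2), its sharpness, and two examples are in Section V. Section VI summarizes the results, and the longer proofs are in the Appendix.

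## II. OVERLAPS AND REPRESENTATIONS OF SOLUTIONS

Let $St(k,n)=\{X\in\mathbb R^{n\times k}: X^TX=I_k\}$, and call its elements *frames*. We write $Sp(X)$ for the column space, $\|\cdot\|$ for the spectral norm, and $\sigma_{\min}$ for the least singular value. A *positive contraction* is a symmetric matrix $P$ with $0<P\le I$. Whenever we speak of the *dominant eigenspace* of $C$, it has dimension $k$ and the $k$th largest eigenvalue of $C$ strictly exceeds the next one.

The following facts are contained in Theorems 2.1, 3.1, 5.1 and 5.3, Corollary 2.2, and Proposition 3.1 of [11].

**Lemma 2.1 ([11]):** Let $C$ be positive definite and let $X_0$ have rank $k$.

1) The solution of (1) exists for all $t\ge0$, and it remains in $St(k,n)$ if it starts there. It converges to a frame $\bar X$ spanning an invariant subspace of $C$.
2) Inequality (2) holds.
3) If a frame $Y$ spans the dominant eigenspace of $C$ and $\det(Y^TX_0)\neq0$, then $Sp(\bar X)=Sp(Y)$.

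Under these hypotheses we call $M=\bar X^TX_0$ the *overlap* of the solution. If $V$ and $U$ are constant orthogonal matrices, then $VX(t)U$ solves (1) for the matrix $VCV^T$, and its overlap is $U^TMU$. We may therefore arrange that $C$ is diagonal and $\bar X=[I_k\ \ 0]^T$. Such coordinates are called *adapted*.

**Lemma 2.2:** Let $C=\mathrm{diag}(\Lambda,\Lambda')$ be diagonal, with $\Lambda$ of order $k$. Let $X=\begin{bmatrix}N\\B\end{bmatrix}$ solve (1), with $N(0)$ invertible of order $k$. Then $N(t)$ is invertible. Put
$$Z=BN^{-1},\quad E=e^{-\Lambda t},\quad \Gamma=(NN^T)^{-1},\quad \Delta_0=\Gamma(0)-I_k-Z(0)^TZ(0).$$
Then
$$Z(t)=e^{\Lambda't}Z(0)e^{-\Lambda t},\qquad \Gamma=I_k+Z^TZ+E\Delta_0E, \tag{3}$$
$$\Gamma\dot N=-(Z^T\dot Z+E\Delta_0\dot E)N. \tag{4}$$
If $X_0$ is a frame, then $\Delta_0=0$.

*Proof:* With $A=X^TCX$, equation (1) reads
$$\dot N=\Lambda N-NA,\qquad \dot B=\Lambda'B-BA. \tag{5}$$
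Hence $N$ stays invertible and $\dot Z=\Lambda'Z-Z\Lambda$. The derivative of $I_k-X^TX$ is $-A(I_k-X^TX)-(I_k-X^TX)A$. Consequently
$$\Delta:=N^{-T}(I_k-X^TX)N^{-1}=\Gamma-I_k-Z^TZ$$
satisfies $\dot\Delta=-\Lambda\Delta-\Delta\Lambda$. This proves (3) and the last assertion. Since $A=N^T(\Lambda+Z^T\Lambda'Z)N$, the first equation of (5) is equivalent to
$$\Gamma\dot N=(\Gamma\Lambda-\Lambda-Z^T\Lambda'Z)N.$$
By (3), this is (4). □

For frames, (2) is not sufficient without a further hypothesis, as the next inequality shows.

**Proposition 2.1:** If $C$ is positive definite and $X_0$ is a frame, then the overlap satisfies
$$\det(I_k+M)^2\ge4^k\det M. \tag{6}$$

*Proof:* Use adapted coordinates, so that $N(0)=M$, $N(t)\to I_k$, and $\|N\|\le1$. Since $\dot A=2X^TC(I_n-XX^T)CX\ge0$ and $A\to\Lambda$, we have $D:=\Lambda-A\ge0$. By (5), $\dot N=\Lambda N-N\Lambda+ND$.

Let $f=\det(I_k+N)^2/\det N$. Wherever $f>0$,
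$$\frac{d}{dt}\log f=-\mathrm{tr}\,[(I_k+N)^{-1}(I_k-N)D].$$
The symmetric part of $(I_k+N)^{-1}(I_k-N)$ is $(I_k+N)^{-1}(I_k-NN^T)(I_k+N)^{-T}\ge0$. Thus $f$ is nonincreasing wherever it is positive. As $f$ is continuous and tends to $4^k$, it follows that $f(0)\ge4^k$. □

**Remark 2.1:** Inequality (6) fails for $-\frac14I_k$ when $k$ is even, and for $\frac14\mathrm{diag}(-I_{k-1},1)$ when $k\ge3$ is odd. So for every $k\ge2$, some matrix of norm $1/4$ and positive determinant is never the overlap of a solution starting at a frame.

## III. REALIZATION OF PRESCRIBED OVERLAPS

Let $\Pi_j=\mathrm{diag}(I_j,0)\in\mathbb R^{n\times n}$. For $C=\Pi_j$, differentiation shows that the solution of (1) is
$$X(t)=e^{t\Pi_j}X_0\,[I_k+(e^{2t}-1)S]^{-1/2},\qquad S=X_0^T\Pi_jX_0.$$
Denote its limit by $\Phi_j(X_0)$. If $Sv=\sigma v$, then
$$\Phi_j(X_0)v=\begin{cases}\sigma^{-1/2}\,\Pi_jX_0v,&\sigma>0,\\ X_0v,&\sigma=0.\end{cases} \tag{7}$$
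A constant matrix with widely separated eigenvalue gaps performs these maps one after another.

**Lemma 3.1:** Let $k<n$, and let $j_1,\dots,j_m\in\{1,\dots,n\}$ be distinct indices that include $k$ and $n$. For $\mu>1$ put
$$C_\mu=\sum_{i=1}^m\mu^{-i}\,\Pi_{j_i}.$$
Let $\mathcal D$ be the set of $n\times k$ matrices whose top $k\times k$ block is invertible. For $X_0\in\mathcal D$, let $L_\mu(X_0)$ be the limit of (1) with $C=C_\mu$. Then $L_\mu$ is continuous, and
$$L_\mu\to\Phi_{j_m}\circ\cdots\circ\Phi_{j_1}\qquad(\mu\to\infty)$$
uniformly on compact subsets of $\mathcal D$.

*Proof:* See the Appendix.

The matrix $C_\mu$ is positive definite, and its dominant eigenspace is spanned by $e_1,\dots,e_k$. By Lemma 2.1, $L_\mu(X_0)$ spans this eigenspace.

**Theorem 3.1:** Suppose that the $k\times k$ matrix $M$ has a factorization
$$M=TP_1\cdots P_q, \tag{8}$$
where the $P_i$ are positive contractions, $\|T\|<1$, and all eigenvalues of $T$ are real and positive. Let $\kappa>0$ and $n\ge(q+3)k$. Then there are a positive definite $C$ and an initial value $X_0\in\kappa\,St(k,n)$ such that $\bar X$ spans the dominant eigenspace of $C$ and $\bar X^TX_0=\kappa M$.

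*Proof:* In an orthonormal basis that triangularizes $T$, choose a diagonal positive contraction $P_0$ near $I_k$ such that $TP_0^{-1}$ has distinct eigenvalues and norm below one. This costs one extra factor. It therefore suffices to treat the case where $T$ has distinct eigenvalues and $n\ge(q+2)k$.

Suppose first that $T$ is lower triangular. Define frames $X^{(i)}\in St(k,(i+2)k)$ by
$$X^{(0)}=\begin{bmatrix}T\\(I_k-T^TT)^{1/2}\end{bmatrix},\qquad X^{(i)}=\begin{bmatrix}X^{(i-1)}P_i\\(I_k-P_i^2)^{1/2}\end{bmatrix}, \tag{9}$$
and then append zero rows to regard them as elements of $St(k,n)$. The top block of $X^{(q)}$ is $M$. Apply Lemma 3.1 with the index sequence
$$n;\qquad (q+1)k,\ qk,\ \dots,\ 2k;\qquad 1,\ 2,\ \dots,\ k.$$
By (7), $\Phi_n(\kappa X^{(q)})=X^{(q)}$. Also $\Phi_{(i+1)k}(X^{(i)})=X^{(i-1)}$, because in this case $S=P_i^2$.

Now let $1\le j\le k$, and let $X$ be $X^{(0)}$ with its first $j-1$ columns replaced by $e_1,\dots,e_{j-1}$. Since $T$ is lower triangular, the columns of $\Pi_jX$ are $e_1,\dots,e_{j-1},T_{jj}e_j,0,\dots,0$, with $T_{jj}>0$. Thus $\Phi_j$ replaces column $j$ by $e_j$ and fixes the other columns. The whole composition therefore sends $\kappa X^{(q)}$ to $[I_k\ \ 0]^T$.

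It remains to drop triangularity and to make the realization exact. For $M'$ in a small closed ball $\mathcal B$ centered at $M$, the matrix $T'=M'(P_1\cdots P_q)^{-1}$ has distinct positive eigenvalues and norm below one. Orthonormalizing the eigenvectors of $T'^T$ gives an orthogonal matrix $O=O(M')$, continuous in $M'$, such that $O^TT'O$ is lower triangular.

Apply (9) to $O^TT'O$ and the factors $O^TP_iO$. This gives a frame $X(M')$, continuous in $M'$, with top block $O^TM'O$. For $C=C_\mu$, the solution starting at $\kappa X(M')O^T$ has overlap $\kappa f_\mu(M')$, where
$$f_\mu(M')=O\,L_\mu(\kappa X(M'))^T\,X(M')\,O^T.$$
By Lemma 3.1, $f_\mu$ is continuous and $f_\mu(M')\to M'$ uniformly on $\mathcal B$. For large $\mu$, the map $M'\mapsto M+M'-f_\mu(M')$ sends $\mathcal B$ into itself. Brouwer's theorem gives a fixed point, and there $f_\mu(M')=M$. □

## IV. PRODUCTS OF POSITIVE CONTRACTIONS IN THE PLANE

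This section shows that every sufficiently small matrix of positive determinant has a factorization (8). The admissible size is set by a planar extremal problem.

Let $\mathcal P$ be the set of finite products of $2\times2$ positive contractions, and let $\bar{\mathcal P}$ be its closure. Consider the equation
$$\arccos\frac{\cos2g}{\cos g}=(\pi+g)\sqrt{1-\frac1{4\cos^2g}},\qquad 0<g<\frac\pi3. \tag{10}$$

**Theorem 4.1:** Equation (10) has exactly one root, $g_*\approx0.94438$. Put
$$c_*=\frac{\cos g_*}{1+\sin g_*}\,\exp\Big(-\frac{\pi+g_*}{2\cos g_*}\Big)\approx0.00993. \tag{11}$$

1) If $P\in\bar{\mathcal P}$ has a negative eigenvalue, then $\sigma_{\min}(P)\le c_*$.
2) For every $\rho<c_*$, some $P\in\mathcal P$ has a negative eigenvalue and satisfies $\sigma_{\min}(P)>\rho$.

*Proof:* See the Appendix.

A single planar product serves in every dimension.

**Lemma 4.1:** Let $R=R_1\cdots R_q$ be a product of $2\times2$ positive contractions that has a negative eigenvalue. For every $k$, each $k\times k$ matrix $M$ with $\det M>0$ and $\|M\|<\sigma_{\min}(R)$ has a factorization (8) with this $q$.

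*Proof:* After an orthogonal similarity, $Re_1$ is a negative multiple of $e_1$. The matrices $R_i^\tau R_{i+1}\cdots R_q$, for $0\le\tau\le1$ and $i=q,\dots,1$, form a continuous path from $I_2$ to $R$. Each matrix $R'$ on the path is a product of $q$ positive contractions, some of which may equal $I_2$. Moreover $\sigma_{\min}(R')\ge\sigma_{\min}(R)$, since $R$ is a contraction times $R'$.

Along the path, the argument of $R'e_1$ moves from $0$ to an odd multiple of $\pi$. Allowing also conjugation by $\mathrm{diag}(1,-1)$, we can make $R'e_1$ point in any prescribed direction.

Since $\det M>0$, the number of negative eigenvalues of $M$ is even. Bring $M$ to real Schur form with these eigenvalues adjacent, and group them in pairs. Then $M$ is block triangular, and each diagonal block is either a positive scalar or a $2\times2$ matrix $M_i$ with $\det M_i>0$.

For each $M_i$, choose $R'_i$ as above with $R_i'e_1$ a positive multiple of $M_ie_1$. Then $M_i(R'_i)^{-1}$ has one positive eigenvalue and positive determinant, so both of its eigenvalues are positive. Let $P$ be block diagonal, with the blocks $R'_i$ and with $1$ in the scalar positions. It is a product of $q$ positive contractions. The matrix $T=MP^{-1}$ has positive eigenvalues, and $\|T\|\le\|M\|/\sigma_{\min}(R)<1$. □

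**Corollary 4.1:** Every square matrix $M$ with $\det M>0$ and $\|M\|\le0.0018$ has a factorization (8) with $q=3$.

*Proof:* Let $\delta=2-\sqrt3$, let $D=\mathrm{diag}(1,\delta^2)$, and let $W$ be the rotation by $\pi/3$. The matrix $WD$ has trace $2\delta$ and determinant $\delta^2$, so $WD=\delta(I_2+F)$ with $F^2=0$. For such $F$, the singular values of $I_2+F$ are $\sqrt{1+\|F\|^2/4}\pm\|F\|/2$. Hence $\|F\|=\delta^{-1}-\delta=2\sqrt3$. Now
$$R=(W^{-2}DW^2)(W^{-1}DW)D=-(WD)^3=-\delta^3(I_2+3F)$$
has a negative eigenvalue, and $\sigma_{\min}(R)=\delta^3(\sqrt{28}-\sqrt{27})>0.0018$. Apply Lemma 4.1. □

## V. CHARACTERIZATION OF ATTAINABLE LIMITS

We begin with full-rank initial values, the setting in which (2) was proved.

**Theorem 5.1:** Let $n\ge6k$. A $k\times k$ matrix $M$ is the overlap of a solution of (1), for some positive definite $C$ and some $X_0$ of rank $k$, if and only if $\det M>0$.

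*Proof:* Necessity is (2). For sufficiency, choose $\kappa>0$ with $\|M/\kappa\|\le0.0018$, and apply Corollary 4.1 and Theorem 3.1 to $M/\kappa$. □

For frames, both ends of the trajectory can be prescribed. This is our main result.

**Theorem 5.2:** For every $\rho\in(0,c_*)$ there is an integer $K(\rho)$, independent of $k$, with the following property. Let $n\ge K(\rho)k$, and let $X_0,Y\in St(k,n)$ satisfy $\|Y^TX_0\|\le\rho$. Then the following statements are equivalent.

1) $\det(Y^TX_0)>0$.
2) For some positive definite $C$, the solution of (1) converges to $Y$.
3) For some positive definite $C$ with dominant eigenspace $Sp(Y)$, the solution of (1) converges to $Y$.

One may take $K(\rho)=6$ for $\rho\le0.0018$.

*Proof:* Clearly 3) implies 2), and 2) implies 1) by Lemma 2.1.

By Theorem 4.1, there is $R\in\mathcal P$ with a negative eigenvalue and $\sigma_{\min}(R)>\rho$. Let $q$ be its number of factors, and set $K(\rho)=q+3$. For $\rho\le0.0018$, use the product from the proof of Corollary 4.1.

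Assume 1). Lemma 4.1 and Theorem 3.1, with $\kappa=1$, give a positive definite $C'$ and a frame $X_0'$ whose limit $\bar X'$ spans the dominant eigenspace of $C'$ and satisfies $\bar X'^TX_0'=Y^TX_0$. The matrices $[X_0'\ \ \bar X']$ and $[X_0\ \ Y]$ have the same Gram matrix, so an orthogonal matrix $V$ maps the first to the second. Then 3) holds with $C=VC'V^T$. □

**Remark 5.1:** The dependence of $n$ on $k$ has the best possible order. Indeed, $\|Y^TX_0\|<1$ forces $Sp(X_0)\cap Sp(Y)=\{0\}$, and hence $n\ge2k$.

The construction uses very special spectra, so other spectra might be expected to attain more. For two neurons they do not.

**Theorem 5.3:** Let $\mathcal O$ be the set of overlaps of solutions of (1) with $k=2$, taken over all $n$, all positive definite $C$, and all $X_0\in St(2,n)$.

1) Every $M\in\mathcal O$ has the form $TP$, where $P\in\bar{\mathcal P}$, $\|T\|\le1$, and $T$ has positive eigenvalues. Conversely, every such product lies in the closure of $\mathcal O$.
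2) For $c>0$, we have $-cI_2\in\mathcal O$ if and only if $c<c_*$.

*Proof:* See the Appendix.

**Corollary 5.1:** The assertion of Theorem 5.2 is false for every $\rho\ge c_*$.

*Proof:* For any $n\ge4$, take $Y=[e_1\ \ e_2]$ and $X_0=-c_*Y+\sqrt{1-c_*^2}\,[e_3\ \ e_4]$. Then $Y^TX_0=-c_*I_2$ has positive determinant and norm $c_*$, but it is not in $\mathcal O$. □

Two examples show what these results mean for predicting the limit.

**Example 1:** Let $k$ be even, $0<c<c_*$, and $n\ge K(c)k$. Take frames with $Y^TX_0=-cI_k$. The orthonormal bases of $Sp(Y)$ are the matrices $YU$ with $U$ orthogonal, and in the Frobenius norm
$$\|X_0-YU\|_F^2=2k+2c\,\mathrm{tr}\,U.$$
Thus $-Y$ is the basis nearest to $X_0$, and $Y$ is the farthest.

For $C=I_n+YY^T$, the flow on $St(k,n)$ is that of the projection $YY^T$, and (7) gives the limit $-Y$. By Theorem 5.2, another matrix with the same dominant eigenspace gives the limit $Y$. Oja's flow can therefore converge to the farthest basis of the correct subspace, which (2) rules out for one neuron.

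**Example 2:** Fix $\rho\in(0,c_*)$, $n\ge K(\rho)k$, and a $k$-dimensional subspace $\mathcal V\subset\mathbb R^n$. Draw $X_0$ uniformly from $St(k,n)$. For a frame $Y$ spanning $\mathcal V$, the matrix $Y^TX_0$ is almost surely invertible, and $\mathbb E\|Y^TX_0\|_F^2=k^2/n$. By Markov's inequality, $\|Y^TX_0\|\le\rho$ with probability at least $1-k^2/(n\rho^2)$. This event does not depend on the choice of $Y$.

On this event, let $C$ range over the positive definite matrices with dominant eigenspace $\mathcal V$. By Lemma 2.1 and Theorem 5.2, the resulting limits are exactly the orthonormal bases of $\mathcal V$ that satisfy (2).

## VI. CONCLUSIONS

We have examined which limits Oja's flow can reach when the positive definite matrix $C$ is allowed to vary. The findings are these.

1) For $n\ge6k$ and general full-rank initial weights, the determinant condition of [11] is the only restriction on the overlap.
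2) For orthonormal weights with overlap of norm at most $\rho<c_*$, and for $n\ge K(\rho)k$, the same condition characterizes the attainable limits.
3) The constant $c_*$ in (11) is the best one valid for all $k$, and two neurons already show this.
4) For two orthonormal neurons and unrestricted $n$, the set of all overlaps has been determined up to closure.

For a fixed $k\ge3$, Theorem 5.2 and Remark 2.1 place the best threshold between $c_*$ and $1/4$. Its exact value and the least possible $K(\rho)$ are not determined here.

## APPENDIX

**Proof of Lemma 3.1:** Write $C_\mu=\sum_{j=1}^n\gamma_j\Pi_j$, with $\gamma_j=0$ for unlisted indices, and put $s_j=e^{-\gamma_jt}$. Number the rows of $Z$ from $k+1$ to $n$. By Lemma 2.2,
$$E_{ll}=\prod_{j\ge l}s_j,\qquad Z_{il}=Z_{il}(0)\prod_{l\le j<i}s_j.$$
These formulas and (3) define $E$, $Z$, and $\Gamma$ as polynomials in $s$ on the whole cube $[0,1]^n$.

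If all $s_j>0$, then $Z$ is obtained from $Z(0)E$ by multiplying each row by a number at least one. Thus $Z^TZ\ge EZ(0)^TZ(0)E$, and by continuity this holds on the closed cube. Writing $\Gamma_0=(N(0)N(0)^T)^{-1}$, we obtain
$$\Gamma\ge I_k-E^2+E\Gamma_0E\ge\min\{1,\sigma_{\min}(\Gamma_0)\}\,I_k.$$
Hence (4) takes the form
$$dN=\sum_jF_j(s,X_0)\,N\,ds_j, \tag{12}$$
where the $F_j$ are continuous on $[0,1]^n\times\mathcal D$ and do not depend on $\mu$.

Use $\tau=\sum_j(1-s_j)\in[0,m]$ as the parameter. The resulting path $s^\mu(\tau)$ has $1$-Lipschitz coordinates. At $\tau=m$ we have $s_k=0$, so $Z=0$. Thus $L_\mu(X_0)$ consists of the terminal value of $N$ in (12), followed by zero rows. In particular, $L_\mu$ is continuous.

Since $s_{j_i}=(s_{j_{i+1}})^\mu$, any limit point of $s^\mu(\tau)$ as $\mu\to\infty$ satisfies $s_{j_i}=0$ or $s_{j_{i+1}}=1$, for each $i<m$. Together with the value of $\tau$, these conditions determine the point. So $s^\mu$ converges uniformly to the path $s^\infty$ on which $s_{j_1},\dots,s_{j_m}$ fall from $1$ to $0$ in turn. The derivatives are uniformly bounded, and therefore converge weak-* in $L^\infty$.

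Let $\mu_\nu\to\infty$ and $X_{0,\nu}\to X_0\in\mathcal D$. By Gronwall's inequality, the corresponding solutions of (12) are uniformly bounded and uniformly Lipschitz. Along any uniformly convergent subsequence, we can pass to the limit in the integral form of (12). The limit solves (12) along $s^\infty$. That solution is unique, so the whole sequence converges to it. The identity $NN^T=\Gamma^{-1}$ passes to the limit as well.

On the edge of $s^\infty$ where $s_j$ varies, put $s_j=e^{-t}$ and $\mathrm{diag}(\Lambda,\Lambda')=\Pi_j$. Then $\dot Z=\Lambda'Z-Z\Lambda$ and $\dot E=-E\Lambda$. Reversing the last step in the proof of Lemma 2.2 shows that $N$ and $B=ZN$ satisfy (5) with $C=\Pi_j$. Traversing this edge therefore applies $\Phi_j$. We conclude that
$$L_{\mu_\nu}(X_{0,\nu})\to\Phi_{j_m}\circ\cdots\circ\Phi_{j_1}(X_0).$$
Since the two sequences were arbitrary, the convergence is uniform on compact sets. □

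**Proof of Theorem 4.1:** *Step 1: Reduction to plane curves.* Consider
$$\dot P=-Q(t)P,\qquad P(0)=I_2, \tag{13}$$
on a finite interval, with $Q$ symmetric, positive semidefinite, and piecewise continuous. Piecewise constant $Q$ gives exactly the elements of $\mathcal P$. By approximation, every terminal value of (13) lies in $\bar{\mathcal P}$.

Identify $\mathbb R^2$ with $\mathbb C$. Then $Qz=\chi z-u\bar z$ with $\chi\ge|u|$, and
$$Pz=e^{-\int\chi}(\xi z+\zeta\bar z),\qquad \dot\xi=u\bar\zeta,\qquad\dot\zeta=u\bar\xi,\qquad|\xi|^2-|\zeta|^2=1.$$
The point $w=\zeta/\xi$ starts at $0$ and moves in the unit disk. Give the disk the metric $2|dw|/(1-|w|^2)$, of curvature $-1$. Let $\varphi$ be the continuous argument of $\xi$ with $\varphi(0)=0$. Direct calculation gives
$$\dot w=\frac u{\xi^2},\qquad 1-|w|^2=\frac1{|\xi|^2},\qquad\dot\varphi=\frac{\mathrm{Im}(\bar w\dot w)}{1-|w|^2}. \tag{14}$$
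Conversely, every smooth curve $w$ starting at $0$ arises in this way: define $\xi$ and $u$ by (14), and put $\zeta=w\xi$.

The curve has length $\ell=2\int|u|$. Let $b$ be the distance between its endpoints. At the terminal time, $|\xi|=\cosh(b/2)$ and $|\zeta|=\sinh(b/2)$. The map $z\mapsto\xi z+\zeta\bar z$ has singular values $|\xi|\pm|\zeta|$, so
$$\sigma_{\min}(P)\le e^{-(\ell+b)/2},\quad\text{with equality if }\chi=|u|. \tag{15}$$

The form $\omega=2\,\mathrm{Im}(\bar w\,dw)/(1-|w|^2)$ vanishes on radii, and $d\omega$ is the area form. Hence $a=2\varphi$ is the signed area enclosed by the curve and its chord. Define $g\in[0,\pi/2)$ by
$$\cos g=1/\cosh(b/2),\qquad\text{so that}\qquad db=2\sec g\,dg.$$
The map $z\mapsto\xi z+\zeta\bar z$ has determinant $1$ and trace $2\,\mathrm{Re}\,\xi$. Thus $P$ has a negative eigenvalue exactly when $\cos\varphi\le-\cos g$. This requires
$$|a|\ge2\pi-2g. \tag{16}$$

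*Step 2: Comparison with circular arcs.* A simple closed curve in the hyperbolic plane, of length $\ell$ and enclosing area $|a|$, satisfies $\ell^2\ge4\pi|a|+a^2$, with equality for circles [9]. The same inequality holds for every piecewise smooth closed curve, with $a=\oint\omega$. To see this, approximate the curve by a polygon in general position, cut the polygon into simple loops, and use that $x\mapsto\sqrt{4\pi x+x^2}$ is increasing and subadditive.

Fix $b>0$. Consider a circular arc over a chord of length $b$, with radius $r$ and central angle $2\alpha$, where $0<\alpha<\pi$. Let $\beta$ be the interior angle between arc and chord. The right triangle formed by the center, an endpoint, and the midpoint of the chord gives
$$\tan g=\sinh r\sin\alpha,\qquad\sin g=\tanh r\sin\beta,\qquad\cos\beta=\cos\alpha\cos g. \tag{17}$$
The length of the arc and, by Gauss–Bonnet, the area of the segment are
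$$\ell_c=2\alpha\sinh r,\qquad a_c=2\alpha\cosh r-2\beta.$$
Differentiating the last relation in (17) and using the other two, we find
$$d\ell_c-\coth r\,da_c=2\coth r\,d\beta-\frac{2\,d\alpha}{\sinh r}=\cos\beta\,db. \tag{18}$$

For fixed $b$, the length $\ell_c=2\alpha\tan g/\sin\alpha$ has positive derivative in $\alpha$. By (18), so does $a_c$. As $\alpha$ runs through $(0,\pi)$, the angle $\beta$ increases from $g$ to $\pi-g$, and $a_c$ increases from $2\tan g-2g$ to $\infty$. Thus for $0<\tan g<\pi$ there is exactly one arc with $a_c=2\pi-2g$, and it depends smoothly on $b$. Call its length $\ell_0(b)$.

Any curve with chord length $b$ that satisfies (16) has $\ell\ge\ell_0(b)$. This follows by the classical device of completing the circle. Close the curve with the complementary arc of the circle just found, placed so that the two signed areas have the same sign. The closed curve has signed area at least that of the disk in absolute value. Its length is therefore at least that of the circle.

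*Step 3: Optimization over the chord.* Substituting $a_c=2\pi-2g$ into (18) and using (17), we get
$$\frac d{db}(\ell_0+b)=1+\cos\beta-\sin\beta\cot g=\sin\beta\,\Big(\cot\frac\beta2-\cot g\Big).$$
This has the sign of $2g-\beta$. It is positive when $g\ge\pi/3$, because $\beta<\pi-g$.

For $g<\pi/3$, compare with the arc over the same chord whose interior angle is $2g$. By (17), its parameters satisfy
$$\cos\alpha_1=\frac{\cos2g}{\cos g},\qquad\tanh r_1=\frac1{2\cos g}.$$
Its segment has area $2h(g)-2g$, where $h(g)=\alpha_1\cosh r_1-g$. Since area increases with the interior angle, $2g-\beta$ has the sign of $h(g)-\pi$.

Now $r_1$ increases with $g$, and
$$\frac{d\alpha_1}{dg}=\frac{2\cos g+\sec g}{\sqrt{4\cos^2g-1}}>1.$$
So $h$ increases strictly from $0$ to $\infty$ on $(0,\pi/3)$. The equation $h(g)=\pi$ is (10), which therefore has a unique root $g_*$. The minimum of $\ell_0+b$ is attained there, and it equals
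$$\frac{\pi+g_*}{\cos g_*}+2\log\frac{1+\sin g_*}{\cos g_*}=2\log\frac1{c_*}\approx9.22. \tag{19}$$

Two ranges of $b$ remain. If $b=0$, then (16) and the isoperimetric inequality give $\ell\ge2\sqrt3\,\pi>10$. Suppose instead that $\tan g\ge\pi$, so that $b\ge2\,\mathrm{arsinh}\,\pi>3.72$. Under (13), every nonzero vector turns with angular speed at most $|u|$, and an eigenvector for a negative eigenvalue turns through at least $\pi$. Hence $\ell\ge2\pi$, and again $\ell+b>10$. Together with (15) and (19), this proves 1) for $P\in\mathcal P$.

*Step 4: Closure and attainment.* Let $P\in\bar{\mathcal P}$ have a negative eigenvalue. We may assume that $P$ is invertible, so both eigenvalues are negative. Multiply $P$ by a positive contraction that is arbitrarily near $I_2$ and diagonal in a Schur basis of $P$, so as to make the eigenvalues distinct. The product lies in $\bar{\mathcal P}$, and all nearby elements of $\mathcal P$ have negative eigenvalues. Thus 1) follows by continuity.

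For 2), let $w$ be a circular arc over the optimal chord, with area slightly greater than $2\pi-2g_*$, and take $\chi=|u|$. Then $\cos\varphi<-\cos g_*$, so $P$ has two distinct negative eigenvalues. By (15) and (19), $\sigma_{\min}(P)>\rho$ if the excess area is small. Both properties persist for nearby elements of $\mathcal P$. □

**Proof of Theorem 5.3:** The converse in 1) follows from Theorem 3.1: replace $T$ by $(1-\varepsilon)T$ and $P$ by a nearby element of $\mathcal P$. Sufficiency in 2) follows from Theorem 5.2. We prove the two remaining assertions.

Let $M\in\mathcal O$. Use adapted coordinates with $\Lambda=\mathrm{diag}(\lambda_1,\lambda_2)$ and $\lambda_1\ge\lambda_2$. These need not be the largest eigenvalues of $C$. Subtracting a multiple of $I_n$ from $C$ does not affect (1) on $St(2,n)$, so we may take $\lambda_2=0$. Let $z_j^T$ be the rows of $Z(0)$, and let $\lambda_j'$ be the diagonal entries of $\Lambda'$.

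Put $W=e^{-\Lambda t}N$. By (3),
$$G:=(WW^T)^{-1}=e^{2\Lambda t}+\sum_je^{2\lambda_j't}z_jz_j^T.$$
Also $X^TCX=\frac12W^T\dot GW$, so (5) gives
$$\dot W=-\tfrac12G^{-1}\dot G\,W,\qquad W(0)=M. \tag{20}$$

Since $Z(t)\to0$, the second component of $z_j$ vanishes whenever $\lambda'_j\ge0$. Consequently
$$G=H+\eta\,e_1e_1^T,\qquad H(t)=I_2+\sum_je^{2\min(\lambda_j',0)t}z_jz_j^T,$$
where the scalar function $\eta$ is nondecreasing and $\eta(0)=0$. Note that $H\ge I_2$ and $\dot H\le0$.

Let $\tilde W$ solve (20) with $H$ in place of $G$. Then $\tilde W^TH\tilde W$ is constant and equal to $I_2$. Since $\dot H$ is integrable, $\tilde W$ extends continuously to $[0,\infty]$. By (2), both $W$ and $\tilde W$ have positive determinant throughout.

Let $\psi$ and $\tilde\psi$ be continuous arguments of the plane vectors $y=W^Te_1$ and $\tilde W^Te_1$, with $\psi(0)=\tilde\psi(0)$. If $J$ is the rotation by $\pi/2$, then $WJW^T=(\det W)J$. Hence
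$$\dot\psi=\frac{(Jy)^T\dot y}{y^Ty}=-\frac{\det W}2\,\frac{e_2^T\dot GG^{-1}e_1}{(G^{-1})_{11}}=-\frac{\dot G_{12}-\dot G_{22}G_{12}/G_{22}}{2\sqrt{\det G}}.$$
The same formula gives $\dot{\tilde\psi}$ in terms of $H$. The two numerators agree, and $\det G=(1+\eta\,(H^{-1})_{11})\det H$. Therefore
$$\dot\psi=\theta\,\dot{\tilde\psi},\qquad\theta=\big(1+\eta\,(H^{-1})_{11}\big)^{-1/2}.$$

Both $\eta$ and $(H^{-1})_{11}$ are nonnegative and nondecreasing. So $\theta$ is positive and nonincreasing, with $\theta(0)=1$. By the second mean value theorem for integrals, each value $\psi(t)$ equals $\tilde\psi(t')$ for some $t'\in[0,t]$.

The first row of $W$ is a positive multiple of the first row of $N$, and $N\to I_2$. Thus $\psi(t)$ converges to a multiple of $2\pi$. Since $\tilde\psi([0,\infty])$ is compact, $\tilde\psi(\tau)$ equals this multiple for some $\tau\in[0,\infty]$.

Put $T=\tilde W(\tau)$. Its first row is a positive multiple of $e_1^T$ and its determinant is positive, so its eigenvalues are positive. Moreover $TT^T=H(\tau)^{-1}\le I_2$. The matrix $P(t)=\tilde W(t)^{-1}M$ solves (13) with
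$$Q=-\tfrac12\tilde W^T\dot H\tilde W\ge0.$$
Hence $P(\tau)\in\bar{\mathcal P}$ and $M=TP(\tau)$. This proves 1).

Finally, let $M=-cI_2$. Then $P(\tau)=-cT^{-1}$ has two negative eigenvalues, so $\tau>0$. Also $\sigma_{\min}(P(\tau))=c/\|T\|\ge c$.

Suppose that the vectors $z_j$ with $\lambda_j'<0$ do not span $\mathbb R^2$. Then $\dot Hx\equiv0$ for some $x\ne0$, and $\tilde W^{-1}x$ is constant. It follows that $P(\tau)$ fixes $M^{-1}x$, which is impossible because both of its eigenvalues are negative.

These vectors therefore span $\mathbb R^2$, and $Q(0)>0$. Choose $\varepsilon>0$ and $t_0\in(0,\tau)$ with $Q\ge\varepsilon I_2$ on $[0,t_0]$. Subtracting $\varepsilon I_2$ from $Q$ on this interval shows that $e^{\varepsilon t_0}P(\tau)\in\bar{\mathcal P}$. Theorem 4.1 gives $e^{\varepsilon t_0}c\le c_*$, and so $c<c_*$. □
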